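# Comparative plausibility in neighbourhood models: short proofs of completeness and cut admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalmonte and Girlando axiomatised fifteen logics of comparative plausibility over neighbourhood models, and proved completeness by a canonical model in the style of Lewis. We give a shorter proof for all fifteen logics. It uses a finite model whose neighbourhoods are written down explicitly, and it rests on one lemma. It also shows that an underivable formula with $k$ subformulas has a countermodel with at most $2^k$ worlds. For the seven logics that Dalmonte and Girlando equip with multi-premisses sequent calculi, we then replace the syntactic proof of cut admissibility with a direct countermodel construction.

## 1 Introduction

Lewis [8] interpreted the formula $A\preccurlyeq B$, "$A$ is at least as plausible as $B$", in nested systems of spheres: every sphere with a $B$-world must also have an $A$-world. Dalmonte and Girlando [6] kept this clause and gave up nesting. The result is a family of fifteen logics of Comparative Plausibility in Neighbourhood models (CPN logics). Their main theorem is that each of the fifteen axiom systems is sound and complete for its class of models [6, Thms. 3.2 and 3.9]. For seven of the logics they also define multi-premisses sequent calculi and prove that cut is admissible [6, Thm. 4.3].

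The same operator can be expressed in richer languages. In instantial neighbourhood logic it is $\neg\Box(B;\neg A)$. Completeness of that logic has been proved by normal forms [2] and by a Henkin construction [3]. In Ciardelli's inquisitive neighbourhood logics [4, 5] it is $\neg A\Rrightarrow\neg B$. We use no result about these logics.

The completeness proof in [6] adapts a construction of Lewis. The neighbourhoods of a maximal consistent set are obtained from all the *cuts* around it, which are infinite sets of formulas with a closure property. One lemma recovers a cut from its neighbourhood. The truth lemma and the cases of total reflexivity, centering and uniformity each require a particular set to be proved a cut. Uniformity and absoluteness each require a further argument transferring formulas between worlds.

Our proof (Sec. 3) dispenses with cuts. We keep finitely many worlds, so that each world $v$ is identified by a formula $\hat v$. The neighbourhoods of $w$ are then the non-empty sets of the form
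$$\{v\mid (A\preccurlyeq\hat v)\notin w\}.$$
Membership in a neighbourhood is thus decided by a single formula. After one lemma, the truth lemma reduces to reflexivity and transitivity of $\preccurlyeq$, and each condition from normality to centering comes from one instance of its axiom. Uniformity and absoluteness hold by the choice of worlds. The proof gives finite countermodels for all fifteen logics. In [6] these are obtained separately, by hypersequent proof search, for seven of them.

In Sec. 4 we prove completeness of the seven multi-premisses calculi directly, by an argument independent of Sec. 3. Admissibility of cut, weakening and contraction follows without transforming derivations. We do not revisit the hypersequent calculi.

Several ingredients are borrowed. The set displayed above is a finite counterpart of the neighbourhood given by the cut $\{D\mid (A\preccurlyeq D)\in w\}$, which occurs in the truth lemma of [6]. Working modulo a finite set of formulas is familiar from filtration, which Lewis uses for decidability [8, Ch. 6], and from the proof of Kozen and Parikh for dynamic logic [7]. The basic CPN postulates resemble Armstrong's rules for functional dependencies, and our argument parallels their representation by closed sets [1]. Sec. 4 uses the standard method of saturated sequents (see [9] for modal logics), with neighbourhoods shaped like those of the hypersequent countermodels in [6, Sec. 5].

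## 2 Neighbourhood semantics

The language, models, axioms and calculi are those of [6]. The set $\mathscr L$ of formulas is generated by $A::=p\mid\bot\mid A\to A\mid A\preccurlyeq A$, where $p$ ranges over countably many variables. The connectives $\top,\neg,\wedge,\vee$ are abbreviations.

**Definition 2.1.** A *neighbourhood model* $\langle W,N,V\rangle$ consists of a non-empty set $W$, a set $V(p)\subseteq W$ for each variable $p$, and a family $N(w)$ of non-empty subsets of $W$ for each $w\in W$. Forcing is classical for variables, $\bot$ and $\to$. Say that $\alpha\subseteq W$ *misses* $A$ if no world of $\alpha$ forces $A$. Then
$$w\Vdash A\preccurlyeq B\quad\text{iff}\quad\text{every }\alpha\in N(w)\text{ that misses }A\text{ also misses }B.$$
A formula is *valid* in a model if all its worlds force it.

A model may satisfy the following conditions, each required for all $w\in W$.

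| | Condition | Name |
|---|---|---|
| $\mathsf N$ | $N(w)\neq\emptyset$ | normality |
| $\mathsf T$ | $w\in\bigcup N(w)$ | total reflexivity |
| $\mathsf W$ | $N(w)\ne\emptyset$, and $w\in\alpha$ for all $\alpha\in N(w)$ | weak centering |
| $\mathsf C$ | $\{w\}\in N(w)$, and $w\in\alpha$ for all $\alpha\in N(w)$ | centering |
| $\mathsf U$ | $\bigcup N(v)=\bigcup N(w)$ for all $v\in\bigcup N(w)$ | uniformity |
| $\mathsf A$ | $N(v)=N(w)$ for all $v\in\bigcup N(w)$ | absoluteness |

Note that $\mathsf C$ implies $\mathsf W$, which implies $\mathsf T$.

## 3 Axiom systems for CPN logics

**Definition 3.1.** The logic $\mathsf N_\preccurlyeq$ has all classical tautologies in $\mathscr L$, modus ponens, and

- $\mathsf{cpr}$: from $A\to B$ infer $B\preccurlyeq A$;
- $\mathsf{tr}$: $(A\preccurlyeq B)\wedge(B\preccurlyeq C)\to(A\preccurlyeq C)$;
- $\mathsf{or}$: $(A\preccurlyeq B)\wedge(A\preccurlyeq C)\to(A\preccurlyeq B\vee C)$.

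Its extensions use the following axioms:
$$\begin{array}{ll@{\qquad}ll}
\mathsf n&\neg(\bot\preccurlyeq\top)&\mathsf u^-&\neg(\bot\preccurlyeq A)\to(\bot\preccurlyeq(\bot\preccurlyeq A))\\
\mathsf t&(\bot\preccurlyeq A)\to\neg A&\mathsf u&(\bot\preccurlyeq A)\to(\bot\preccurlyeq\neg(\bot\preccurlyeq A))\\
\mathsf w&A\to(A\preccurlyeq\top)&\mathsf a^-&(A\preccurlyeq B)\to(\bot\preccurlyeq\neg(A\preccurlyeq B))\\
\mathsf c&(A\preccurlyeq\top)\to A&\mathsf a&\neg(A\preccurlyeq B)\to(\bot\preccurlyeq(A\preccurlyeq B))
\end{array}$$
The logics $\mathsf{NN}_\preccurlyeq$, $\mathsf{NT}_\preccurlyeq$, $\mathsf{NW}_\preccurlyeq$ and $\mathsf{NC}_\preccurlyeq$ add $\{\mathsf n\}$, $\{\mathsf t\}$, $\{\mathsf t,\mathsf w\}$ and $\{\mathsf t,\mathsf w,\mathsf c\}$ respectively. Each of these five logics may be further extended by $\{\mathsf u^-,\mathsf u\}$ or by $\{\mathsf a^-,\mathsf a\}$, which appends $\mathsf U$ or $\mathsf A$ to its name. These are the fifteen *CPN logics*.

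Throughout this section $\mathsf L$ is any CPN logic and $\vdash$ denotes derivability in it. An *$\mathsf L$-model* is a model satisfying the conditions named by the letters after the initial $\mathsf N$.

**Theorem 3.2 (Soundness).** *Every formula derivable in $\mathsf L$ is valid in all $\mathsf L$-models.*

*Proof.* The cases of $\mathsf{cpr}$, $\mathsf{tr}$ and $\mathsf{or}$ are immediate from the forcing clause. At $w$, the formula $\bot\preccurlyeq A$ says that $\bigcup N(w)$ misses $A$. So $\mathsf N$ and $\mathsf T$ validate $\mathsf n$ and $\mathsf t$ respectively. The formula $A\preccurlyeq\top$ says that no neighbourhood of $w$ misses $A$. So $\mathsf W$ and $\mathsf C$ validate $\mathsf w$ and $\mathsf c$ respectively. Under $\mathsf U$, the formula $\bot\preccurlyeq A$ has the same truth value throughout $\bigcup N(w)$ as at $w$. Under $\mathsf A$, so does $A\preccurlyeq B$. This gives the last four axioms. ∎

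For completeness we need only the usual facts about maximal $\mathsf L$-consistent (*maxcons*) sets: they contain all theorems, they respect the Boolean connectives, and every consistent set is included in one.

For a maxcons set $w$, write $A\le_w B$ for $(A\preccurlyeq B)\in w$. By $\mathsf{cpr}$ and $\mathsf{tr}$, the relation $\le_w$ is reflexive and transitive, and $\top\le_w A\le_w\bot$ for every $A$. Moreover, for $n\ge0$,
$$\text{if }\vdash C\to D_1\vee\dots\vee D_n\text{ and }A\le_w D_i\text{ for all }i,\text{ then }A\le_w C.\tag{1}$$
Indeed, $A\le_w D_1\vee\dots\vee D_n\le_w C$ by $\mathsf{or}$ and $\mathsf{cpr}$, the empty disjunction being $\bot$.

Fix an underivable formula $F$, its set of subformulas $S$, and a maxcons set $w_0$ with $F\notin w_0$. The *description* of a maxcons set $v$ is
$$\hat v=\bigwedge\{B\mid B\in S\cap v\}\wedge\bigwedge\{\neg B\mid B\in S\setminus v\}.$$
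A maxcons set contains $\hat v$ exactly when it agrees with $v$ on $S$.

Call *rigid* the formulas $\bot\preccurlyeq A$ if $\mathsf L$ is one of the five $\mathsf U$-logics, and the formulas $A\preccurlyeq B$ if it is one of the five $\mathsf A$-logics. In the other five logics no formula is rigid. Let
$$\Theta=\{R,\neg R\mid R\text{ rigid}\}\setminus w_0.$$
The maxcons sets disjoint from $\Theta$ are those that agree with $w_0$ on all rigid formulas. For rigid $R$, both $\neg R\to(\bot\preccurlyeq R)$ and $R\to(\bot\preccurlyeq\neg R)$ are axioms. Hence, for every maxcons set $w$ disjoint from $\Theta$,
$$A\le_w\bot\le_w D\qquad\text{for all }A\in\mathscr L\text{ and }D\in\Theta.\tag{2}$$

**Definition 3.3.** Divide the maxcons sets disjoint from $\Theta$ into classes according to their intersection with $S$. Let $W$ consist of one representative of each class, with $w_0$ representing its own. For $w\in W$ and $A\in\mathscr L$, put
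$$\alpha_w(A)=\{v\in W\mid A\not\le_w\hat v\}.$$
The model $\mathcal M_F=\langle W,N,V\rangle$ is given by
$$N(w)=\{\alpha_w(A)\mid A\in\mathscr L\}\setminus\{\emptyset\},\qquad V(p)=\{w\in W\mid p\in w\}.$$

**Lemma 3.4.** *Let $w\in W$, $A\in\mathscr L$ and $C\in S\cup\{\top\}$. Then $A\le_w C$ if and only if no member of $\alpha_w(A)$ contains $C$.*

*Proof.* Suppose $A\le_w C$ and $C\in v\in W$. Then $\vdash\hat v\to C$, so $A\le_w\hat v$ by (1), that is, $v\notin\alpha_w(A)$.

Conversely, suppose no member of $\alpha_w(A)$ contains $C$, and let $\Xi=\Theta\cup\{\hat v\mid C\in v\in W\}$. By the supposition and (2), $A\le_w D$ for all $D\in\Xi$. Every maxcons set containing $C$ meets $\Xi$: either it meets $\Theta$, or it contains the description of its representative. So $\{C\}\cup\{\neg D\mid D\in\Xi\}$ is inconsistent. Thus $C$ provably implies a finite disjunction of members of $\Xi$, and (1) gives $A\le_w C$. ∎

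Taking $C=\top$, we obtain
$$\alpha_w(A)\ne\emptyset\quad\text{iff}\quad A\not\le_w\top.\tag{3}$$

**Lemma 3.5 (Truth lemma).** *For all $E\in S$ and $w\in W$, we have $w\Vdash E$ if and only if $E\in w$.*

*Proof.* We argue by induction on $E$. The only non-Boolean case is $E=B\preccurlyeq C$. By the induction hypothesis and Lemma 3.4, $\alpha_w(A)$ misses $B$ iff $A\le_w B$, and likewise for $C$. The empty set misses everything, so its removal from $N(w)$ does not affect forcing. Therefore
$$w\Vdash B\preccurlyeq C\quad\text{iff}\quad\text{for all }A,\ A\le_w B\text{ implies }A\le_w C.$$
The right-hand side follows from $B\le_w C$ by transitivity, and implies it by taking $A=B$. ∎

**Lemma 3.6 (Model lemma).** *$\mathcal M_F$ is an $\mathsf L$-model.*

*Proof.* Let $w\in W$. We check each condition for the logics that require it.

($\mathsf N$) By $\mathsf n$ and (3), $\alpha_w(\bot)\neq\emptyset$.

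($\mathsf T$) Since $\hat w\in w$, axiom $\mathsf t$ gives $\bot\not\le_w\hat w$, that is, $w\in\alpha_w(\bot)$.

($\mathsf W$) By the previous case, $N(w)\ne\emptyset$. Axiom $\mathsf w$ gives $\hat w\le_w\top$. If $w\notin\alpha_w(A)$, then $A\le_w\hat w\le_w\top$, so $\alpha_w(A)=\emptyset$ by (3).

($\mathsf C$) The previous case applies, so it remains to show $\{w\}\in N(w)$. For $v\in W\setminus\{w\}$ we have $\vdash\hat v\to\neg\hat w$, so $\alpha_w(\neg\hat w)\subseteq\{w\}$ by $\mathsf{cpr}$. Axiom $\mathsf c$ gives $\neg\hat w\not\le_w\top$, so $\alpha_w(\neg\hat w)=\{w\}$ by (3).

($\mathsf U$) Since $A\le_w\bot$, we have $\alpha_w(A)\subseteq\alpha_w(\bot)$ for every $A$. Thus $\bigcup N(w)=\alpha_w(\bot)$. This set is determined by the rigid formulas in $w$, so it is the same for all $w\in W$.

($\mathsf A$) Every $\alpha_w(A)$ is determined by the rigid formulas in $w$, so $N$ is constant. ∎

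**Theorem 3.7 (Completeness).** *Let $\mathsf L$ be any of the fifteen CPN logics. Every formula valid in all $\mathsf L$-models is derivable in $\mathsf L$. Moreover, an underivable formula with $k$ subformulas fails in an $\mathsf L$-model with at most $2^k$ worlds.*

*Proof.* If $F$ is underivable, then $\mathcal M_F$ has at most $2^{|S|}$ worlds. It is an $\mathsf L$-model by Lemma 3.6, and $w_0\not\Vdash F$ by Lemma 3.5. ∎

In particular, all fifteen logics are decidable.

**Remark 3.8.** The canonical model of [6] also satisfies infinite consistent sets. Their satisfiability follows from Theorem 3.7 by first-order compactness. Treat worlds and neighbourhoods as two kinds of individuals, related by "$\alpha\in N(w)$" and "$v\in\alpha$", and read equality of neighbourhoods as having the same members. The forcing clauses and all the model conditions are then first-order.

## 4 Multi-premisses sequent calculi for CPN logics

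From now on $\mathsf L$ is one of $\mathsf N_\preccurlyeq$, $\mathsf{NN}_\preccurlyeq$, $\mathsf{NT}_\preccurlyeq$, $\mathsf{NW}_\preccurlyeq$, $\mathsf{NC}_\preccurlyeq$, $\mathsf{NA}_\preccurlyeq$ and $\mathsf{NNA}_\preccurlyeq$. A sequent $\Gamma\Rightarrow\Delta$ is a pair of finite multisets of formulas. A world *falsifies* it if it forces all of $\Gamma$ and none of $\Delta$. The sequent is *valid* if no world of an $\mathsf L$-model falsifies it.

Each calculus $\mathsf{G.L}$ has the initial sequents $\Gamma,p\Rightarrow p,\Delta$ and $\Gamma,\bot\Rightarrow\Delta$, and the rules
$$\to_{\mathsf L}\ \frac{\Gamma\Rightarrow A,\Delta\qquad\Gamma,B\Rightarrow\Delta}{\Gamma,A\to B\Rightarrow\Delta}\qquad\qquad\to_{\mathsf R}\ \frac{\Gamma,A\Rightarrow B,\Delta}{\Gamma\Rightarrow A\to B,\Delta}.$$

We state the modal rules of [6] with $\Gamma\Rightarrow\Delta$ standing for the whole conclusion, principal formulas included. In the two logics with absoluteness, $\Gamma^\circ$ and $\Delta^\circ$ are the multisets of $\preccurlyeq$-formulas in $\Gamma$ and $\Delta$. In the other five they are empty.

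A *chain* is a list $C_1\preccurlyeq D_1,\dots,C_n\preccurlyeq D_n$ forming a submultiset of $\Gamma$. We write $\mathbf D$ for $D_1,\dots,D_n$. Its *chain premisses over* a multiset $\Sigma$ are
$$\Gamma^\circ,C_k\Rightarrow\Sigma,D_1,\dots,D_{k-1},\Delta^\circ\qquad(1\le k\le n).$$
Each rule in the table infers $\Gamma\Rightarrow\Delta$ from the chain premisses over $\Sigma$ and one last premiss.

| Rule | Requires | $\Sigma$ | Last premiss |
|---|---|---|---|
| $\mathsf{CP}_n$, $\mathsf A_n$ ($n\ge0$) | $(A\preccurlyeq B)\in\Delta$ | $A$ | $\Gamma^\circ,B\Rightarrow A,\mathbf D,\Delta^\circ$ |
| $\mathsf N_n$, $\mathsf N^{\mathsf A}_n$ ($n\ge1$) | | $\emptyset$ | $\Gamma^\circ\Rightarrow\mathbf D,\Delta^\circ$ |
| $\mathsf T_n$ ($n\ge1$) | | $\emptyset$ | $\Gamma\Rightarrow\mathbf D,\Delta$ |
| $\mathsf W_n$ ($n\ge0$) | $(A\preccurlyeq B)\in\Delta$ | $A$ | $\Gamma\Rightarrow A,\mathbf D,\Delta$ |

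The rule $\mathsf C_0$ infers $\Gamma\Rightarrow\Delta$ from $\Gamma,A\Rightarrow\Delta$ and $\Gamma\Rightarrow B,\Delta$, provided $(A\preccurlyeq B)\in\Gamma$.

The five calculi without absoluteness have all the rules $\mathsf{CP}_n$. To these, $\mathsf{G.NN}_\preccurlyeq$ adds all $\mathsf N_n$; $\mathsf{G.NT}_\preccurlyeq$ adds all $\mathsf T_n$; $\mathsf{G.NW}_\preccurlyeq$ adds all $\mathsf T_n$ and $\mathsf W_n$; and $\mathsf{G.NC}_\preccurlyeq$ adds $\mathsf W_0$ and $\mathsf C_0$. The modal rules of $\mathsf{G.NA}_\preccurlyeq$ are the $\mathsf A_n$, and those of $\mathsf{G.NNA}_\preccurlyeq$ are the $\mathsf A_n$ and $\mathsf N^{\mathsf A}_n$. No calculus has cut, weakening or contraction as a rule.

**Theorem 4.1 (Soundness).** *Every sequent derivable in $\mathsf{G.L}$ is valid.*

*Proof.* The propositional cases are standard. Suppose that a modal rule has valid premisses and that $w$ falsifies its conclusion. For $\mathsf C_0$, the neighbourhood $\{w\}$ shows that $w\Vdash A$ or $w\not\Vdash B$. So $w$ falsifies a premiss, a contradiction.

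For the other rules, every world in $\bigcup N(w)$ falsifies $\Gamma^\circ\Rightarrow\Delta^\circ$, by absoluteness or vacuously. Let $\alpha\in N(w)$ miss all of $\Sigma$. Then $\alpha$ misses each $D_k$, by induction on $k$: it misses $C_k$ by the $k$th chain premiss, and $w\Vdash C_k\preccurlyeq D_k$. We now choose such an $\alpha$ and a world in it.

- For $\mathsf{CP}_n$ and $\mathsf A_n$, take $\alpha$ missing $A$ but not $B$, and a world of $\alpha$ forcing $B$.
- For $\mathsf N_n$ and $\mathsf N^{\mathsf A}_n$, take any neighbourhood and any world in it.
- For $\mathsf T_n$, take $\alpha$ containing $w$, and the world $w$.
- For $\mathsf W_n$, take $\alpha$ missing $A$, and the world $w$, which lies in $\alpha$ by weak centering.

In each case the chosen world falsifies the last premiss, a contradiction. ∎

For completeness, fix an underivable sequent $r$. Let $S$ be its set of subformulas, and let $X$ be the set of all underivable sequents made of formulas from $S$.

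Call *local* the premisses of $\to_{\mathsf L}$, $\to_{\mathsf R}$ and $\mathsf C_0$, and the last premisses of $\mathsf T_n$ and $\mathsf W_n$. For $s\in X$, consider the finite sequences in $X$ that start at $s$ and pass at each step from the conclusion of a rule of $\mathsf{G.L}$ to a local premiss. Choose one that maximises $|s^+|+|s^-|$, where $s^+,s^-\subseteq S$ collect the members of its antecedents and of its succedents respectively.

An underivable conclusion always has an underivable premiss, and the implication rules reduce size when read upwards. So we may prolong the sequence until no member of its last sequent $\Gamma_s\Rightarrow\Delta_s$ is an implication. By maximality this does not change $s^+$ or $s^-$. The following hold.

- **(S1)** The members of $\Gamma_s$ and $\Delta_s$ are exactly the non-implications in $s^+$ and $s^-$ respectively. Hence $\bot\notin s^+$, and no variable lies in $s^+\cap s^-$.
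- **(S2)** If $(A\to B)\in s^+$, then $A\in s^-$ or $B\in s^+$. If $(A\to B)\in s^-$, then $A\in s^+$ and $B\in s^-$.
- **(S3)** If a rule of $\mathsf{G.L}$ has conclusion $\Gamma_s\Rightarrow\Delta_s$, then each of its underivable local premisses has its antecedent in $s^+$ and its succedent in $s^-$.

The first two hold because a step can remove only the principal formula of an implication rule. The third holds by maximality.

**Definition 4.2.** A set $\alpha\subseteq X$

- *supports* $A\preccurlyeq B$ if $B\in t^-$ for all $t\in\alpha$, or $A\in t^+$ for some $t\in\alpha$;
- *refutes* $A\preccurlyeq B$ if $A\in t^-$ for all $t\in\alpha$, and $B\in t^+$ for some $t\in\alpha$.

A model with $W\subseteq X$ and $V(p)=\{s\in W\mid p\in s^+\}$ is *adequate* if, for each $s\in W$, every $\preccurlyeq$-formula in $s^+$ is supported by all members of $N(s)$, and every $\preccurlyeq$-formula in $s^-$ is refuted by some member of $N(s)$.

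**Lemma 4.3 (Truth lemma).** *In an adequate model, each world $s$ forces all of $s^+$ and none of $s^-$.*

*Proof.* We argue by induction on formulas, using (S1) for variables and $\bot$, and (S2) for implications. By the induction hypothesis, a neighbourhood supporting $A\preccurlyeq B$ misses $B$ or does not miss $A$. A neighbourhood refuting it misses $A$ and does not miss $B$. ∎

We now construct the neighbourhoods. Let $s\in X$, and let $\Sigma$ be either empty or a single formula $A$ with $(A\preccurlyeq B)\in s^-$ for some $B$. For the conclusion $\Gamma_s\Rightarrow\Delta_s$, choose a longest chain, possibly empty, whose chain premisses over $\Sigma$ are all derivable. With $\mathbf D$ taken from this chain, and ignoring multiplicities, put
$$\alpha_s(\Sigma)=\{t\in X\mid\Gamma_s^\circ\subseteq t^+\text{ and }\Sigma\cup\mathbf D\cup\Delta_s^\circ\subseteq t^-\}.$$

**Lemma 4.4.** *Each $\alpha_s(\Sigma)$ supports every $\preccurlyeq$-formula in $s^+$. If $(A\preccurlyeq B)\in s^-$, then $\alpha_s(A)$ refutes $A\preccurlyeq B$.*

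*Proof.* Let $(C\preccurlyeq D)\in s^+$. If it occurs in the chosen chain, then $D\in t^-$ for all $t\in\alpha_s(\Sigma)$. Otherwise the sequent $t=(\Gamma_s^\circ,C\Rightarrow\Sigma,\mathbf D,\Delta_s^\circ)$ is underivable, since the chain cannot be extended by $C\preccurlyeq D$. Then $t\in\alpha_s(\Sigma)$ and $C\in t^+$.

Let $(A\preccurlyeq B)\in s^-$. By definition $A\in t^-$ for all $t\in\alpha_s(A)$. The sequent $\Gamma_s^\circ,B\Rightarrow A,\mathbf D,\Delta_s^\circ$ is underivable, since otherwise $\mathsf{CP}_n$ or $\mathsf A_n$ would derive $\Gamma_s\Rightarrow\Delta_s$. It is therefore a member $t$ of $\alpha_s(A)$ with $B\in t^+$. ∎

**Lemma 4.5 (Model lemma).** *There is an adequate $\mathsf L$-model with $r\in W$.*

*Proof.* First, in $\mathsf{NN}_\preccurlyeq$ and $\mathsf{NNA}_\preccurlyeq$ the set $\alpha_s(\emptyset)$ is non-empty, because $\Gamma_s^\circ\Rightarrow\mathbf D,\Delta_s^\circ$ is underivable. Indeed, suppose it were derivable. If the chain is non-empty, $\mathsf N_n$ or $\mathsf N^{\mathsf A}_n$ would derive $\Gamma_s\Rightarrow\Delta_s$. If the chain is empty, the derivation of $\Gamma_s^\circ\Rightarrow\Delta_s^\circ$ would end with a modal rule, and the same premisses would yield $\Gamma_s\Rightarrow\Delta_s$.

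($\mathsf N_\preccurlyeq$, $\mathsf{NN}_\preccurlyeq$, $\mathsf{NT}_\preccurlyeq$, $\mathsf{NW}_\preccurlyeq$) Let $W=X$, and let $N(s)$ consist of the non-empty sets $\alpha_s(\Sigma)$. This model is adequate by Lemma 4.4, and normality for $\mathsf{NN}_\preccurlyeq$ has just been checked.

If the rules $\mathsf T_n$ are present, then $s\in\alpha_s(\emptyset)$. This is trivial for an empty chain. For a non-empty one, the chain premisses of $\mathsf T_n$ are derivable and its conclusion is not, so (S3) applies to its last premiss. In the same way, the rules $\mathsf W_n$ give $s\in\alpha_s(A)$. Thus total reflexivity and weak centering hold when required.

($\mathsf{NC}_\preccurlyeq$) Let $W=X$, and let $N(s)$ consist of $\{s\}$ and the sets $\alpha_s(\Sigma)\cup\{s\}$. Centering is clear. By $\mathsf C_0$ and (S3), $\{s\}$ supports every $\preccurlyeq$-formula in $s^+$, and a union of supporting sets is supporting. If $(A\preccurlyeq B)\in s^-$, then $A\in s^-$ by $\mathsf W_0$ and (S3), so adding $s$ to a set that refutes $A\preccurlyeq B$ gives another such set. Adequacy now follows from Lemma 4.4.

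($\mathsf{NA}_\preccurlyeq$, $\mathsf{NNA}_\preccurlyeq$) Write $s\sqsubseteq t$ if every $\preccurlyeq$-formula in $s^+$ is in $t^+$ and every $\preccurlyeq$-formula in $s^-$ is in $t^-$. As $S$ is finite, there is $u\in X$ with $r\sqsubseteq u$ such that $u\sqsubseteq t$ implies $t\sqsubseteq u$ for all $t\in X$. Let $W=\{s\in X\mid s\sqsubseteq u\}$. Every $t\in\alpha_u(\Sigma)$ satisfies $u\sqsubseteq t$, so $\alpha_u(\Sigma)\subseteq W$.

For every $s\in W$, let $N(s)$ consist of the non-empty sets $\alpha_u(\Sigma)$. Then $N$ is constant, and its value is non-empty in the case of $\mathsf{NNA}_\preccurlyeq$. Since $s\sqsubseteq u$ for all $s\in W$, adequacy follows from Lemma 4.4 applied to $u$. ∎

**Theorem 4.6 (Completeness).** *For each of the seven logics $\mathsf L$ of this section, every valid sequent is derivable in $\mathsf{G.L}$.*

*Proof.* Let $r$ be underivable. Its antecedent lies in $r^+$ and its succedent in $r^-$. By Lemma 4.3, it is falsified at the world $r$ of the model given by Lemma 4.5. ∎

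**Corollary 4.7.** *In each of the seven calculi $\mathsf{G.L}$, weakening, contraction and*
$$\mathsf{cut}\ \frac{\Gamma\Rightarrow A,\Delta\qquad\Gamma',A\Rightarrow\Delta'}{\Gamma,\Gamma'\Rightarrow\Delta,\Delta'}$$
*are admissible. Moreover, $\Gamma\Rightarrow\Delta$ is derivable in $\mathsf{G.L}$ if and only if $\bigwedge\Gamma\to\bigvee\Delta$ is derivable in $\mathsf L$.*

*Proof.* By Theorems 4.1 and 4.6, derivability in $\mathsf{G.L}$ coincides with validity, which these rules preserve. The second claim then follows from Theorems 3.2 and 3.7. ∎

## 5 Conclusions

Completeness of the fifteen CPN logics follows from one finite construction. Once each world has a description, the neighbourhoods can be read off the preorder $\le_w$, and Lemma 3.4 is all that is needed to verify them. For the seven multi-premisses calculi, a longest chain with derivable premisses plays the corresponding role.

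The semantic proof of cut admissibility has the usual cost. Unlike the syntactic argument of [6], it gives no local reduction steps for cuts, and it does not show that weakening and contraction preserve the height of derivations. We have also left aside the question raised in [6] of analytic calculi for the logics with uniformity.
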